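\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Completion Time in the $K$-User Gaussian Broadcast Channel: Exact Region and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The completion time region (CTR) of a multi-user channel consists of the times by which users with fixed amounts of data can all be served. Liu and Erkip found it for the Gaussian broadcast channel (GBC) with two users. This paper determines the CTR of the scalar GBC with any number of users, private messages and a per-symbol power constraint. The region need not be convex, yet its Pareto boundary is traced exactly by one rule: fix a price for each user, and always give each power level to the unfinished user who bids most for it. We also classify the complexity of minimizing the weighted sum completion time when the number of users is part of the input. The problem is NP-hard for every fixed pair of distinct rational signal-to-noise ratios (SNRs). With arbitrary SNRs given in the input, it has a polynomial-time approximation scheme and, unless $\mathrm{P}=\mathrm{NP}$, no fully polynomial one.
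\end{abstract}

\section{Introduction}
A capacity region describes users who never run out of data. A user who downloads a file eventually leaves, and the others then inherit its share of the channel. Delay effects of this kind are among the gaps between information theory and networking discussed in \cite{EH}.

Liu and Erkip captured this effect by the \emph{completion time region} (CTR) \cite{LEmac,LE,LEj}. For the two-user Gaussian broadcast channel (GBC) they found the CTR \cite[Theorem 2]{LE}, minimized the weighted sum completion time over it, and showed that it is not convex. With two users nothing remains to be decided once the first has finished, so one power split describes the boundary.

Suppose instead that a base station must deliver one video segment to each of $K$ viewers. There are $K!$ orders in which they may finish. The power can be divided afresh after each departure, which gives $K(K-1)/2$ parameters for each order. We ask which of these choices are efficient, and how hard it is to find the best one.

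This paper makes three contributions, all for the scalar GBC with private messages and a per-symbol power constraint. First, we show that the Pareto optimal completion times are exactly those produced by a price vector that is fixed at the start and never revised, together with a tie-breaking order for users of equal SNR (Theorem \ref{ctr}). This describes the whole CTR by $K-1$ price ratios and contains \cite[Theorem 2]{LE} as the case $K=2$. Second, we prove that minimizing the weighted sum completion time is NP-hard for any two fixed distinct rational SNRs. When the SNRs are part of the input, there is no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{hard}). Third, we give a polynomial-time approximation scheme for arbitrary SNRs (Theorem \ref{ptas}).

Two of our tools are not new in substance. The test for whether one given vector of completion times is achievable (Proposition \ref{dual}) is a form of the capacity theorem for parallel GBCs, and the bidding for power levels comes from the same work \cite{HH,Tse}. Phase-by-phase coding in general networks is studied in \cite{LaEf}. Once coding is reduced to a choice of rates, the problem is a convex version of polytope scheduling \cite{IKM}, for which a $(2+\epsilon)$-approximation is known \cite{LLM}. J\"ager, Lindermayr and Zondervan \cite{JLZ} relate \emph{support submodularity} of a polytope to concavity of the optimal weighted sum in the job sizes, and we regard Proposition \ref{formula} as a form of their result. Weighted sums alone do not determine the CTR, since already for two users some Pareto optimal points minimize none of them. To our knowledge Theorems \ref{ctr}--\ref{ptas} are new.

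Section II sets up the model. Section III derives the CTR, Section IV treats complexity, and Section V concludes.

\emph{Notation}: Information is in nats and $\gamma(x)=\frac12\ln(1+x)$. We write $[K]=\{1,\dots,K\}$ and $w(S)=\sum_{k\in S}w_k$. Vectors are compared coordinatewise. A subset of $\mathbb{R}_+^K$ is \emph{down-closed} if it contains every nonnegative vector below one of its points.

\section{Problem Formulation}
We define completion time in Section II.A and recall the structure of the capacity region in Section II.B.

\subsection{Channel Model and Completion Time}
Receiver $k\in[K]$ observes
\begin{align*}
Y_{k,t}=X_t+Z_{k,t},\qquad Z_{k,t}\sim\mathcal{N}(0,N_k),
\end{align*}
where the noise is independent over time, $0<N_k<\infty$, and $E[X_t^2]\le P$ for every $t$. There is no feedback. In the notation of \cite{LE}, $N_k=1/h_k^2$. User $k$ has SNR $P/N_k$, capacity $C_k=\gamma(P/N_k)$ and demand $\tau_k>0$. Served alone, it needs time $p_k=\tau_k/C_k$.

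\begin{definition}
A vector $\bd$ is \emph{achievable} if there is a sequence of codes, indexed by $m$, with independent uniform messages $W_k$ of $m\tau_k+o(m)$ nats, in which receiver $k$ decodes $W_k$ from its first $n_k=md_k+o(m)$ outputs and the error probability tends to zero. The CTR $\cD^*$ is the closure of the set of achievable vectors. A point $\bd\in\cD^*$ is \emph{Pareto optimal} if $\cD^*$ contains no other point $\bd'\le\bd$.
\end{definition}

In \cite{LE} the input may not depend on the message of a finished user. Our codes obey this restriction and our converse does not need it.

\subsection{Power Layers and Prices}
Let $v_k(z)=\frac{1}{2(N_k+z)}$ for power levels $z\in[0,P]$. If $N_1\le\dots\le N_K$, the capacity region $\cC$ consists of the $\br\ge0$ with
\begin{equation}\label{cap}
r_k\le\int_{z_{k-1}}^{z_k}v_k(z)\,dz,\qquad k\in[K],
\end{equation}
for some $0=z_0\le\dots\le z_K=P$ \cite{Berg}. We call $[z_{k-1},z_k]$ the \emph{layer} of user $k$. The region is compact, convex and down-closed, and users with equal noise can divide their total rate in any way. Let $\cC(S)$ be the set of $\br\in\cC$ that vanish outside $S$.

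Fix prices $\bmu\ge0$ and a total order $\prec$ on the users. User $k$ \emph{bids} $\mu_kv_k(z)$ for level $z$. Given a set $S$, award each level to its highest bidder in $S$, and resolve ties in favor of the first user in $\prec$. Let $\rho_k(S)$ be the integral of $v_k$ over the levels that $k$ wins, and let
\begin{equation*}
F_S(\bmu)=\int_0^P\max_{k\in S}\mu_kv_k(z)\,dz,\qquad F_\emptyset=0.
\end{equation*}
Users with the same noise and the same price are \emph{twins}.

\begin{lemma}\label{bid}
\begin{enumerate}
\item $F_S(\bmu)=\max_{\br\in\cC(S)}\bmu\cdot\br$.
\item If some user in $S$ has a positive price, then $\brho(S)$ is a maximizer, and every maximizer gives each class of twins the same total rate as $\brho(S)$ does. In particular it gives rate zero to users of price zero.
\item For distinct $k,l\notin S$,
$F_{S\cup\{k,l\}}-F_{S\cup\{l\}}\le F_{S\cup\{k\}}-F_S$.
\end{enumerate}
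\end{lemma}
\begin{IEEEproof}
Part 3 holds for the integrands at each level, and part 1 is trivial if all prices in $S$ vanish. Otherwise, for $\br\in\cC(S)$ with layers $I_k$,
\begin{align*}
\bmu\cdot\br\le\sum_{k\in S}\int_{I_k}\mu_kv_k\le F_S(\bmu).
\end{align*}
If $N_k<N_l$, then $v_k/v_l$ is strictly decreasing, so the levels won by $k$ lie below those won by $l$. Among users with equal noise at most one wins anything. The winning sets are therefore layers as in (\ref{cap}), and $\brho(S)$ attains the bound.

Equality requires that almost every level lie in the layer of a highest bidder in $S$, and that $r_k=\int_{I_k}v_k$ for all $k$. Two users of positive price who are not twins bid equally for at most one level. Hence the union of the layers of each twin class is determined up to a null set.
\end{IEEEproof}

\section{Completion Time Region for $K$-User Gaussian Broadcast Channel}
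Section III.A reduces coding to the choice of rates over time. Section III.B contains the main theorem, and Section III.C treats weighted sums.

\subsection{Constrained Capacity Region}
A \emph{schedule} is a step function $\br:[0,\infty)\to\cC$ with finitely many steps and $\int_0^\infty\br(t)\,dt=\btau$. User $k$ \emph{finishes} at the first time $t$ with $\int_0^tr_k=\tau_k$. The schedule \emph{meets} $\bd$ if every user $k$ finishes by time $d_k$. Define
\begin{align*}
S_{\bd}(t)=\{k:d_k>t\},\qquad H_{\bd}(\bmu)=\int_0^\infty F_{S_{\bd}(t)}(\bmu)\,dt.
\end{align*}

\begin{proposition}\label{dual}
The following are equivalent:
(a) $\bd\in\cD^*$;
(b) $\bmu\cdot\btau\le H_{\bd}(\bmu)$ for all $\bmu\ge0$;
(c) some schedule meets $\bd$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{appdual}.
\end{IEEEproof}

Call $\bmu$ \emph{tight} for $\bd$ if $\bmu\cdot\btau=H_{\bd}(\bmu)$. A schedule that meets $\bd$ has $\br(t)\in\cC(S_{\bd}(t))$. So if $\bmu$ is tight, every such schedule satisfies
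\begin{equation}\label{slack}
\bmu\cdot\br(t)=F_{S_{\bd}(t)}(\bmu)\quad\textrm{for almost all }t.
\end{equation}

\subsection{Completion Time Region}
\begin{definition}
For $\bmu>0$ and an order $\prec$, the \emph{price schedule} transmits at rates $\brho(S)$ whenever $S$ is the set of unfinished users. Its vector of finishing times is $\bd(\bmu,\prec)$.
\end{definition}

The price schedule has at most $K$ phases, each explicit. The layer of user $k$ is the interval $[z^-,z^+]\subseteq[0,P]$ on which the line $(N_k+z)/\mu_k$ is lowest among unfinished users, and its rate is $\frac12\ln\frac{N_k+z^+}{N_k+z^-}$. A phase lasts until some user's remaining demand is exhausted. Only price ratios matter, and $\prec$ matters only for twins.

\begin{theorem}\label{ctr}
For every $K$, the Pareto optimal points of the CTR of the $K$-user GBC are exactly the vectors $\bd(\bmu,\prec)$ with $\bmu>0$. Consequently
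\begin{align*}
\cD^*=\bigcup_{\bmu>0,\ \prec}\{\bd:\bd\ge\bd(\bmu,\prec)\}.
\end{align*}
\end{theorem}

A separating hyperplane supplies only nonnegative prices, and these do not determine how the users of price zero are served. We first remove this obstacle.

\begin{lemma}\label{positive}
Every Pareto optimal $\bd$ has a tight $\bmu>0$.
\end{lemma}
\begin{IEEEproof}
We use induction on $K$. Some nonzero $\bmu\ge0$ is tight. Otherwise (b) is strict on the compact unit simplex, and since $H_{\theta\bd}=\theta H_{\bd}$, we would have $\theta\bd\in\cD^*$ for some $\theta<1$. Let $T$ be the support of $\bmu$. If $T=[K]$ we are done, and this covers $K=1$.

Otherwise let $t_0=\max_{k\in T}d_k$ and take a schedule that meets $\bd$. By (\ref{slack}) and Lemma \ref{bid}, the users outside $T$ receive nothing before $t_0$. Thus $(d_k-t_0)_{k\notin T}$ lies in the CTR of these users alone. It is Pareto optimal there, since a better schedule could be substituted after $t_0$. By induction there is a $\bnu$, zero on $T$ and positive elsewhere, with
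\begin{align*}
\bnu\cdot\btau=\int_{t_0}^\infty F_{S_{\bd}(t)}(\bnu)\,dt.
\end{align*}
The functions $v_k$ are bounded above and below by positive constants. For small $\delta>0$ and prices $\bmu+\delta\bnu$, each user in $T$ therefore outbids each user outside $T$ at every level. Splitting the time integral at $t_0$ gives
\begin{align*}
H_{\bd}(\bmu+\delta\bnu)=H_{\bd}(\bmu)+\delta\bnu\cdot\btau=(\bmu+\delta\bnu)\cdot\btau.
\end{align*}
So $\bmu+\delta\bnu>0$ is tight.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ctr}]
Let $\bd$ be Pareto optimal. Take $\bmu$ from Lemma \ref{positive}, let $\prec$ list the users by nondecreasing $d_k$, and take a schedule that meets $\bd$. In each twin class, keep the total rate at all times but give it to the members one after another in the order $\prec$. The rates stay in $\cC$. The new schedule still meets $\bd$, because by the deadline of the $i$th member the old one had delivered the demands of the first $i$ members.

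By Pareto optimality the new finishing times equal $\bd$, so $S_{\bd}(t)$ is the set of unfinished users at time $t$. By (\ref{slack}) and Lemma \ref{bid}, each twin class has the same total rate as in $\brho(S_{\bd}(t))$. In both cases this rate goes to its first unfinished member. The new schedule is therefore the price schedule, and $\bd=\bd(\bmu,\prec)$.

Conversely, let $\bd=\bd(\bmu,\prec)$ with $\bmu>0$. Then $\bd\in\cD^*$ by Proposition \ref{dual}. Integrating $\bmu\cdot\brho(S)=F_S(\bmu)$ over time shows that $\bmu$ is tight. Suppose a schedule $\br'$ has finishing times $\bd'\le\bd$. By (\ref{slack}) and Lemma \ref{bid}, it gives each twin class the same total rate as the price schedule at almost every time.

Let $k_1\prec k_2\prec\cdots$ be a twin class. The price schedule serves its members consecutively. Hence $d_{k_1}<d_{k_2}<\cdots$, and the total delivered to the class first reaches $\tau_{k_1}+\dots+\tau_{k_i}$ at time $d_{k_i}$. The same is then true under $\br'$, so $\max_{j\le i}d'_{k_j}\ge d_{k_i}$. For $j<i$ we have $d'_{k_j}\le d_{k_j}<d_{k_i}$, which forces $d'_{k_i}=d_{k_i}$. Thus $\bd'=\bd$, and $\bd$ is Pareto optimal.

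Finally, $\cD^*$ is a closed subset of $\mathbb{R}_+^K$, so each of its points lies above a Pareto optimal one. By (c) it contains every vector above one of its points.
\end{IEEEproof}

When a user leaves, no remaining user loses a level. This gives the following consequence.

\begin{corollary}
Every $\bd\in\cD^*$ is met by superposition coding in at most $K$ phases, in such a way that each user's layer only expands, and its rate never decreases, until it finishes.
\end{corollary}

\begin{remark}
For $K=2$ and $N_1<N_2$, the ratio $\mu_1/\mu_2$ selects a layer boundary $P_1\in[0,P]$. If user 1 finishes first, then $d_1=\tau_1/\gamma(P_1/N_1)$ and $d_2=[\tau_2+\gamma(P_1/N_2)d_1]/C_2$. This is the first boundary curve of \cite[Theorem 2]{LE}, and the other finishing order gives the second.
\end{remark}

\textit{Example:} Let $(N_1,N_2,N_3)=(1,5,37)$, $P=219$ and $\bmu=(1,2,4)$, with demands of $2$, $1$ and $3$ bits. The layer boundaries are $3$ and $27$, and each user gets one bit per channel use. User 2 finishes at time $1$, after which users 1 and 3 divide its layer at level $11$. The result is the Pareto optimal point $\bd\approx(1.56,1,2.51)$.

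\subsection{Minimum Weighted Sum Completion Time}
For weights $\bw>0$, the \emph{cost} of a schedule is the weighted sum of its finishing times. Let
\begin{align*}
V=\min_{\bd\in\cD^*}\bw\cdot\bd.
\end{align*}
Let a permutation $\pi$ list the users from the \emph{last} to finish to the first, and put $S_j=\{\pi_1,\dots,\pi_j\}$. Define $\bmu^\pi$ by
\begin{equation}\label{rec}
F_{S_j}(\bmu^\pi)=w(S_j),\qquad j=1,\dots,K.
\end{equation}
These equations determine the prices one at a time. Indeed, given the earlier prices, $F_{S_j}$ is a convex, nondecreasing and unbounded function of $\mu_{\pi_j}$ that starts at $w(S_{j-1})$. It takes the value $w(S_j)$ exactly once.

The next statement is the version of the concavity result of \cite{JLZ} that Section IV needs. We include a proof because $\cC$ need not be a polytope.

\begin{proposition}\label{formula}
$V=\min_\pi\bmu^\pi\cdot\btau$, and any $\pi$ that lists an optimal $\bd$ in nonincreasing order attains the minimum. The same holds for schedules in any compact, convex, down-closed region with nonempty interior whose support functions $F_S$ satisfy part 3 of Lemma \ref{bid}.
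\end{proposition}
\begin{IEEEproof}
If $\pi$ lists the finishing times $\bd$ of a schedule in nonincreasing order, then
\begin{align*}
\bmu^\pi\cdot\btau\le H_{\bd}(\bmu^\pi)=\int_0^\infty w(S_{\bd}(t))\,dt=\bw\cdot\bd.
\end{align*}
It remains to find a schedule of cost at most $\min_\pi\bmu^\pi\cdot\btau$.

For each $\pi$ let $\brho^j$ maximize $\bmu^\pi\cdot\br$ over $\cC(S_j)$, chosen as a function of $(S_j,\bmu^\pi)$ only. Since $F_{S_j}>F_{S_{j-1}}$, we have $\rho^j_{\pi_j}>0$. The triangular system $\btau=\sum_j\Delta_j\brho^j$ thus determines real numbers $\Delta_K>0,\Delta_{K-1},\dots,\Delta_1$ in turn. Choose $\pi$ to minimize $(\bmu^\pi\cdot\btau,\Delta_K,\dots,\Delta_1)$ lexicographically. If all $\Delta_j\ge0$, then using $\brho^K,\dots,\brho^1$ for times $\Delta_K,\dots,\Delta_1$ costs at most $\sum_j\Delta_jw(S_j)=\bmu^\pi\cdot\btau$, as required.

Suppose instead that $j<K$ is the largest index with $\Delta_j<0$. Exchange $k=\pi_j$ and $l=\pi_{j+1}$ to obtain $\pi'$, and write $\bmu,\bmu'$ for the two price vectors. They agree on $S_{j-1}$. By part 3 of Lemma \ref{bid},
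\begin{align*}
F_{S_j}(\bmu')-F_{S_{j-1}}(\bmu')\ge F_{S_{j+1}}(\bmu')-F_{S_{j-1}\cup\{l\}}(\bmu')=w_k,
\end{align*}
so $\mu_k'\ge\mu_k$. For $i>j$ we have $\bmu'\cdot\brho^i\le F_{S_i}(\bmu')=w(S_i)=\bmu\cdot\brho^i$. Therefore
\begin{align*}
0\le(\bmu'-\bmu)\cdot\btau\le\Delta_j\rho^j_k(\mu'_k-\mu_k),
\end{align*}
which forces $\mu_k'=\mu_k$. Then $\bmu'$ solves (\ref{rec}) for $\pi$, so $\bmu'=\bmu$. It follows that $\pi'$ has the same $\brho^i$ for $i>j$ and the same $\Delta_i$ for $i>j+1$, and that $\rho_k^{j+1}>0$. The equation of user $k$ gives
$\Delta'_{j+1}\rho_k^{j+1}=\Delta_{j+1}\rho_k^{j+1}+\Delta_j\rho_k^j$.
Hence $\Delta'_{j+1}<\Delta_{j+1}$, contrary to the choice of $\pi$.
\end{IEEEproof}

We will also use that every optimal $\bd$ satisfies
\begin{equation}\label{range}
p_k\le d_k\le p_k\,w([K])/w_k.
\end{equation}
The upper bound holds because serving $k$ alone at the start changes the cost by at most $p_kw([K])-w_kd_k$.

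\section{Complexity of Minimum Weighted Sum Completion Time}
An instance consists of $K$ and positive rationals $P/N_k$, $\tau_k$, $w_k$ written in binary. If all SNRs are equal, the channel is a single server, and serving users by decreasing $w_k/\tau_k$ is optimal \cite{Smith}. Section IV.A shows that a second SNR makes the problem hard. Section IV.B shows that it can still be approximated arbitrarily well.

\subsection{Hardness with Two SNRs}
\begin{theorem}\label{hard}
\begin{enumerate}
\item Fix any two distinct positive rationals. Deciding whether $V$ is at most a given rational is NP-hard on instances in which every SNR is one of these two.
\item Unless $\mathrm{P}=\mathrm{NP}$, no algorithm finds a number in $[V,(1+\epsilon)V]$ in time polynomial in the input length and $1/\epsilon$. This holds even if $\bw=\btau$ and only two SNRs occur, these being part of the input.
\end{enumerate}
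\end{theorem}
\begin{IEEEproof}
See Appendix \ref{apphard}.
\end{IEEEproof}

\subsection{Approximation Scheme for Arbitrary SNRs}
\begin{theorem}\label{ptas}
For every fixed $\epsilon>0$ there is a polynomial-time algorithm that, on any instance, finds a schedule of cost at most $(1+\epsilon)V$.
\end{theorem}

The proof uses two properties of the GBC: SNRs can be rounded very coarsely, and users whose SNRs are on very different scales hardly compete. We combine them with geometric time grids as in \cite{Afrati}, the shifting technique of \cite{HM}, and the following theorem of Megow and Verschae \cite[Section 3]{MV}.

\emph{For fixed $\epsilon>0$, given jobs with sizes and weights and one server whose speed is a known step function of time, one can find in polynomial time a job order whose weighted sum of finishing times is within a factor $1+\epsilon$ of the optimum.}

Sharing a single server does not help, since serving the jobs consecutively in their finishing order delays none of them.

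Let $\epsilon=1/L$ for an integer $L\ge8$, and let $\theta=1-\epsilon$. It suffices to reach the factor $1+O(\epsilon)$ with an absolute constant. To run a schedule \emph{at speed} $c$ is to use the rates $c\,\br(ct)$, which divides all finishing times by $c$. Let $V(U)$ be the optimal cost for the users in $U$ alone.

Put $s_k=\ln(P/N_k)$ and $g(x)=1/(1+e^x)$. The substitution $z=Pe^{-u}$ gives
\begin{equation}\label{logistic}
F_S(\bmu)=\frac12\int_0^\infty\max_{k\in S}\mu_k\,g(u-s_k)\,du.
\end{equation}
We prove inclusions between convex down-closed regions by comparing their support functions at all $\bmu\ge0$.

Let $\Sigma$ consist of the numbers $\ln\epsilon+i\epsilon$ that are less than $1$ and the numbers $\theta^{-i}$, for $i=0,1,\dots$. If $s_k\ge\ln\epsilon$, round $s_k$ down to $s_k'\in\Sigma$ and put $\lambda_k=1$. Otherwise put $s_k'=\ln\epsilon$ and $\lambda_k=e^{s_k}/\epsilon$.

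\begin{lemma}\label{round}
Let $\cC'$ be the capacity region for the SNRs $e^{s_k'}$, with coordinate $k$ multiplied by $\lambda_k$. Then $\theta^2\cC\subseteq\cC'\subseteq\cC$.
\end{lemma}
\begin{IEEEproof}
By (\ref{logistic}) and the change of variable $u\mapsto\theta u$, it is enough to show that for $u\ge0$
\begin{align*}
\lambda_kg(u-s_k')\le g(u-s_k)\le\theta^{-1}\lambda_kg(\theta u-s_k').
\end{align*}
If $s_k<\ln\epsilon$, the first term divided by the second is $(e^{s_k}+e^u)/(\epsilon+e^u)\in[\theta,1]$. Both bounds follow because $g$ is decreasing. In the other cases the first bound is clear. If $\ln\epsilon\le s_k<1$, then
$g(\theta u-s_k')\ge g(u-s_k+\epsilon)\ge e^{-\epsilon}g(u-s_k)$, and $e^{-\epsilon}\ge\theta$.
If $s_k\ge1$, then $s_k'\ge\theta s_k$, so $g(\theta u-s'_k)\ge g(\theta x)$ with $x=u-s_k$. Finally $g(\theta x)\ge\theta g(x)$, by monotonicity for $x\ge0$ and by concavity of $g$ on $(-\infty,0]$ for $x<0$.
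\end{IEEEproof}

At the loss of a factor $\theta^{-2}$ we may thus replace $(s_k,\tau_k)$ by $(s_k',\tau_k/\lambda_k)$. From now on all $s_k\in\Sigma$.

\begin{lemma}\label{far}
Let $b_0=0$ and $L\le b_1<b_2<\cdots$. Let $G_1,G_2,\dots$ be disjoint sets of users such that each $k\in G_i$ has $s_k\le b_i$, and also $s_k\ge Lb_{i-1}$ if $i\ge2$. Then $(1-4\epsilon)\sum_i\cC(G_i)\subseteq\cC$.
\end{lemma}
\begin{IEEEproof}
Fix $\bmu$ and $i$. Let $f(u)=\max_{k\in G_i}\mu_kg(u-s_k)$ and $I=\int_0^\infty f$. Since $f$ is nonincreasing, $f(u)\le I/u$.

If $i\ge2$, then $g(Lb_{i-1}-s_k)\ge\frac12$ on $G_i$, so $f(0)\le2f(Lb_{i-1})$. Hence $\int_0^{b_{i-1}}f\le2\epsilon I$. For $x\ge0$ we have $e^{-x}/2\le g(x)\le e^{-x}$, so $f(u)\le2e^{b_i-u}f(b_i)$ for $u\ge b_i$. Hence $\int_{b_i}^\infty f\le2f(b_i)\le2\epsilon I$.

The interval $[b_{i-1},b_i]$ therefore carries at least $(1-4\epsilon)I$. These intervals do not overlap, so $F_{[K]}\ge(1-4\epsilon)\sum_iF_{G_i}$.
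\end{IEEEproof}

Give each user an SNR scale and a size scale,
\begin{align*}
\alpha_k=\lfloor\log_L\max\{s_k,1\}\rfloor,\qquad\beta_k=\lfloor\log_{2KL}p_k\rfloor.
\end{align*}
A \emph{block} is a set of users on which $\alpha$ and $\beta$ each stay within $L^2$ consecutive integers.

\begin{lemma}\label{block}
For a block $G$, one can find in polynomial time a schedule of cost at most $(1+O(\epsilon))V(G)$ that ends by time $2\sum_{k\in G}p_k$.
\end{lemma}
\begin{IEEEproof}
By Theorem \ref{ctr}, some price schedule is optimal for $G$. In each of its phases
\begin{align*}
\max_{k\in S}\mu_kC_k\le\bmu\cdot\brho(S)\le\Big(\max_{k\in S}\mu_kC_k\Big)\sum_k\frac{\rho_k(S)}{C_k}.
\end{align*}
The last sum is thus at least $1$, and integration shows that the schedule ends by time $T=\sum_{k\in G}p_k$.

No user finishes before $p=\min_{k\in G}p_k$. Cut time into cells at $0,p,(1+\epsilon)p,(1+\epsilon)^2p,\dots$, stopping at the first point that is at least $T$. Since $T/p\le K(2KL)^{L^2}$, there are $O_\epsilon(\log 2K)$ cells. Averaging the optimal rates over each cell keeps them in $\cC$ and increases each finishing time by a factor of at most $1+\epsilon$.

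The number $M$ of distinct SNRs in $G$ is bounded in terms of $\epsilon$ alone. Describe a rate vector by $\mathbf{x}\in[0,1]^M$, the total rate of each SNR class divided by the single-user capacity of that class. The feasible $\mathbf{x}$ form a convex down-closed set $\mathcal{X}$ containing the unit vectors. Let $\mathcal{Q}=\mathcal{X}\cap\frac{\epsilon}{M}\mathbb{Z}^M$, whose size is bounded in terms of $\epsilon$. For $\mathbf{x}\in\mathcal{X}$ the point $\theta\mathbf{x}+\frac{\epsilon}{M}\mathbf{1}$ lies in $\mathcal{X}$. Rounding it down gives a point of $\mathcal{Q}$ above $\theta\mathbf{x}$.

Stretch the cells by $1/\theta$, so that they end by time $2T$. Enumerate all $(2K)^{O_\epsilon(1)}$ assignments of a point of $\mathcal{Q}$ to each cell. An assignment gives each class its own server with a known speed. Discard it if some class cannot finish within the cells, and otherwise apply \cite{MV} to each class. Keep the best result. One assignment supports the averaged optimal schedule run at speed $\theta$, so the cost is at most $(1+\epsilon)^2V(G)/\theta$.
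\end{IEEEproof}

Call $U$ \emph{separated} if neither $\{\alpha_k:k\in U\}$ nor $\{\beta_k:k\in U\}$ contains $L^2$ consecutive integers.

\begin{lemma}\label{glue}
For separated $U$, one can find in polynomial time a schedule of cost at most $(1+O(\epsilon))V(U)$.
\end{lemma}
\begin{IEEEproof}
The maximal runs of consecutive values of $\alpha$ divide $U$ into rows, and those of $\beta$ divide each row into blocks. Restricting an optimal schedule to each block shows that $\sum_GV(G)\le V(U)$. Apply Lemma \ref{block} to every block.

Within a row, run the block schedules one after another by increasing $\beta$. If $l$ is in an earlier block than $k$, then $\beta_l\le\beta_k-2$, so $p_l\le p_k/(2KL)$. User $k$ thus waits at most $\epsilon p_k$, which is at most $\epsilon$ times its finishing time within its block.

The rows satisfy the hypothesis of Lemma \ref{far} with $b_i=L^{1+\max\alpha_k}$, the maximum being over row $i$. They can therefore run simultaneously at speed $1-4\epsilon$.
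\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ptas}]
For $0\le j<L^2$, let $E_j$ be the set of users with $\alpha_k\equiv j$ or $\beta_k\equiv j$ modulo $L^2$. Its complement $U_0$ is separated. So are the four sets $U_1,\dots,U_4$ into which the parities of $\alpha$ and $\beta$ divide $E_j$. Apply Lemma \ref{glue} to all five sets. Run their schedules simultaneously, that of $U_0$ at speed $1-4\epsilon$ and the others at speed $\epsilon$. This is feasible because $\cC$ is convex. Output the best result over $j$.

Each user lies in at most two of the sets $E_j$. For some $j$, the users in $E_j$ thus contribute at most $2\epsilon^2V$ to the optimal cost, and so $\sum_{i=1}^4V(U_i)\le2\epsilon^2V$. For this $j$ the cost is at most
\begin{align*}
(1+O(\epsilon))\Big(\frac{V}{1-4\epsilon}+2\epsilon V\Big)=(1+O(\epsilon))V.
\end{align*}

Finite precision suffices. Before Lemma \ref{round}, replace each $s_k$ by a lower estimate within $\epsilon$, which shrinks $F_S$ by a factor of at most $e^\epsilon$. After it, raise the demands by factors of at most $1+\epsilon$ to make each $p_k$ rational. When listing $\mathcal{Q}$ from (\ref{cap}), we may also accept grid points of $(1+\epsilon)\mathcal{X}$ and run the block schedule at speed $1/(1+\epsilon)$; it still ends by $2T$. These steps need polynomially many bits and lose a factor $1+O(\epsilon)$. In terms of the normalized rates $r_k/C_k$, all other arithmetic is rational.
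\end{IEEEproof}

\section{Conclusions}
We have extended the two-user CTR of Liu and Erkip to the scalar GBC with any number of users. Every choice of fixed positive prices yields a Pareto optimal point, and every Pareto optimal point arises in this way. Minimizing a weighted sum over the region is NP-hard with two SNRs. For SNRs given in the input it has a polynomial-time approximation scheme, and no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$. We have not settled the complexity for equal weights, nor whether a fully polynomial scheme exists when the SNRs are fixed.

\appendices
\section{Proof of Proposition \ref{dual}}\label{appdual}
\begin{IEEEproof}
\emph{(b) implies (c).} Suppose $S_{\bd}(t)$ takes the nonempty values $S_j$ for durations $\Delta_j$. By Lemma \ref{bid}, $H_{\bd}$ is the support function on $\bmu\ge0$ of the compact, convex, down-closed set $\sum_j\Delta_j\cC(S_j)$. So (b) places $\btau$ in this set, which gives a schedule.

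\emph{(c) implies (a).} Split the messages and use a separate superposition code on each step. A code with average power at most $P$ can be made to satisfy the per-symbol constraint by a rotation, since its second moment matrix is orthogonally similar to one with constant diagonal. The rotation does not affect the error probability.

\emph{(a) implies (b).} We enhance the channel, in the spirit of \cite{WSS}, and then use the entropy power argument of \cite{Berg}. Relabel the users so that $\mu_1\ge\dots\ge\mu_K$. For $t\le n=\max_kn_k$, let $A_t=\{l:n_l\ge t\}$ and
\begin{align*}
\tilde N_{k,t}=\min\{N_l:l\le k,\ l\in A_t\},
\end{align*}
with $\min\emptyset=\infty$. Let $\tilde Y_{k,t}$ be $X_t$ plus Gaussian noise of variance $\tilde N_{k,t}$, or a constant if that variance is infinite. The variances are nonincreasing in $k$, so we may generate $\tilde Y_{k-1,t}$ by degrading $\tilde Y_{k,t}$. Also $\tilde N_{k,t}\le N_k$ for $t\le n_k$, so $W_k$ is decodable from $\tilde Y_k^n$.

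Put $U_{k,t}=(W_1,\dots,W_k,\tilde Y_k^{t-1})$ and let $U_{0,t}$ be constant. Note that $U_{k-1,t}$ is a degraded version of $(W_1,\dots,W_{k-1},\tilde Y_k^{t-1})$. Fano's inequality and the chain rule give
\begin{align*}
m\tau_k-o(m)\le I(W_k;\tilde Y_k^n|W_1,\dots,W_{k-1})\le\sum_tI_{k,t},
\end{align*}
where $I_{k,t}=h(\tilde Y_{k,t}|U_{k-1,t})-h(\tilde Y_{k,t}|U_{k,t})$, or $I_{k,t}=0$ if $\tilde N_{k,t}=\infty$.

Fix $t$ and drop it from the notation. With $Z$ an independent standard Gaussian variable, let
\begin{align*}
e_k(N)=\tfrac{1}{2\pi e}\exp\big(2h(X+\sqrt NZ|U_k)\big)-N.
\end{align*}
Data processing and the power constraint give $0\le e_k(N)\le e_{k-1}(N)\le P$. By the conditional entropy power inequality, $e_k(N)$ is nondecreasing in $N$. For finite $\tilde N_k$,
\begin{align*}
I_k=\int_{e_k(\tilde N_k)}^{e_{k-1}(\tilde N_k)}\frac{dz}{2(\tilde N_k+z)}.
\end{align*}
These ranges of integration do not overlap, because $e_k(\tilde N_{k+1})\le e_k(\tilde N_k)$. Each finite $\tilde N_k$ equals $N_l$ for some $l\in A_t$ with $\mu_l\ge\mu_k$. Hence $\sum_k\mu_kI_{k,t}\le F_{A_t}(\bmu)$. Summing over $t$, dividing by $m$ and letting $m\to\infty$ proves (b) for achievable $\bd$. It extends to the closure because $H_{\bd}$ is continuous in $\bd$.
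\end{IEEEproof}

\section{Proof of Theorem \ref{hard}}\label{apphard}
Call the two SNR classes A and B, and take $P=1$. Then $F_S$ depends only on the largest prices $a$ and $b$ of the two classes in $S$, taken as zero for an absent class. Write $F_S=\Phi(a,b)$. By (\ref{rec}), each successive user in $\pi$ raises the price of its class until $\Phi$ has grown by that user's weight. We call $\bmu^\pi\cdot\btau$ the \emph{value} of $\pi$.

\begin{IEEEproof}[Proof of part 1]
We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}: given positive integers $x_i$ with sum $Q$, does some subset sum to $Q/2$?

\emph{Construction.} Measure information in units of $C_{\mathrm{A}}$, so that $C_{\mathrm{A}}=1$. Consider the open cone of pairs $(a,b)$ whose bids cross at a level in $(0,1)$. There $\Phi$ is smooth and homogeneous of degree one. Its partial derivatives are the class rates, so $0<\Phi_a<1$ and $\Phi_b>0$. Fix a rational point $(a_0,b_0)$ of this cone. Fix an integer multiple $(a_1,b_1)$ of it so large that $\Phi(a,b_0)=a$ for all $a\ge a_1$. By homogeneity
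\begin{align*}
\kappa:=\Phi_a(a_0,b_0)=\Phi_a(a_1,b_1)\in(0,1).
\end{align*}
Near $x=0$ define the smooth function $\psi$ by $\Phi(a_1+x,\psi(x))=\Phi(a_1,b_1)+x$. Then $\psi(0)=b_1$ and $\psi'(0)=(1-\kappa)/\Phi_b(a_1,b_1)>0$.

Create users $1,2,3,4$ of classes B, A, A, B. Their weights are the successive increments of
\begin{align*}
0<\Phi(0,b_0)<\Phi(a_0,b_0)<\Phi(a_1,b_0)<\Phi(a_1,b_1).
\end{align*}
For each $x_i$ create an \emph{item}: a user of class A whose weight and demand both equal $\delta x_i$, where $\delta=c/Q^3$. The items have total weight $\xi=\delta Q\le c$. Set
\begin{align*}
&\tau_1=M^2,\qquad\tau_2=M,\qquad\tau_4=\eta,\\
&\tau_3=a_1-a_0-\eta\psi'(0)-\tfrac{\eta}{2}\psi''(0)\xi.
\end{align*}
The positive constants are chosen in turn: $\eta$ small, then $M$ large, then $c\le1$ small. They depend only on the channel, as do all implied constants below. In particular we make $\tau_3\ge(a_1-a_0)/2$ and
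\begin{align*}
\sigma:=\tfrac1\kappa-1+\tfrac{\eta}{2}\psi''(0)>0.
\end{align*}

\emph{Form of an optimal order.} The total weight is at most $\Phi(a_1,b_1)+1$. By (\ref{range}), for small $\eta$ and large $M$ every optimal $\bd$ has $d_1>d_2>d_3>d_4$, and every item finishes before user 2. By Proposition \ref{formula}, $V$ is the value of an order
\begin{align*}
\pi=(1,2,T,3,T',4,T''),
\end{align*}
where the lists $T,T',T''$ partition the items. Let $x$ and $y$ be the weights of $T$ and $T'$. Users $1,2,3,4$ get the prices $b_0$, $a_0$, $a_1+x$ and $\psi(x+y)$. All items listed after user 3 get prices $a_1+O(\xi)$.

If $T'$ is nonempty, move it behind user 4. Since $y\ge\delta$, the term of user 4 falls by at least a constant times $\delta$. The terms of the items change by $O(\xi^2)=O(c\delta)$ in total, and no other term changes. For small $c$ the value decreases, which is impossible. So $T'$ is empty.

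\emph{Value of an order with $T'$ empty.} Let $u$ be the cumulative weight of a list up to and including a given item. That item's price is $a_0+u/\kappa+O(\xi^2)$ in $T$, and $a_1+x+u/\kappa+O(\xi^2)$ in $T''$. Up to $O(\xi^3)$, the value is therefore
\begin{align*}
&\tau_1b_0+\tau_2a_0+\tau_3(a_1+x)+\eta\psi(x)+a_0x\\
&\quad+(a_1+x)(\xi-x)+\frac{x^2+(\xi-x)^2+\delta^2\sum_ix_i^2}{2\kappa}.
\end{align*}
The sum of squares does not depend on how the items are split, because both lists see the same slope $\kappa$. Expanding $\psi$ to second order and substituting $\tau_3$ in the term $\tau_3x$ gives the value
\begin{align*}
V_0+\sigma(x-\xi/2)^2+O(\xi^3),
\end{align*}
where $V_0$ is the previous display at $x=0$, minus $\sigma\xi^2/4$.

Now $\xi^3=c\delta^2$. Take $c$ so small that the error is at most $\sigma\delta^2/16$. If a partition exists, then $V\le V_0+\sigma\delta^2/16$. Otherwise $|x-\xi/2|\ge\delta/2$ for every $T$, and $V\ge V_0+3\sigma\delta^2/16$.

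\emph{Rounding.} The weights, the demands in nats and $V_0$ are fixed rational expressions in the input and in logarithms of fixed rationals. They can be computed to polynomially many bits in polynomial time. Moreover $V=O(1)$, and $V$ is monotone and homogeneous of degree one in each of $\btau$ and $\bw$. Rounding the data and the threshold $V_0+\sigma\delta^2/8$ with relative error a small constant times $\delta^2$ therefore preserves the answer.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
We reduce from \textsc{3-Partition}: given $3n$ integers $x_i\in(Q/4,Q/2)$ with sum $nQ$, can they be divided into $n$ groups of sum $Q$? This is NP-complete even when $Q$ is polynomially bounded in $n$ \cite{GJ}. Create $n$ users of class B and weight $2Q$, then $3n$ \emph{items} of class A and weights $x_i$, and $n-1$ \emph{separators} of class A and weight $2Q$. Let $\btau=\bw$.

\emph{A polyhedral model.} Let $R_{\mathrm{A}},R_{\mathrm{B}}$ be the total class rates. We first replace $\cC$ by
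\begin{align*}
\cP=\{\br\ge0:R_{\mathrm{B}}\le1,\ R_{\mathrm{A}}+R_{\mathrm{B}}\le2\},
\end{align*}
the region of a deterministic broadcast channel as in \cite{ADT}. Here $\Phi(a,b)=a+\max\{a,b\}$. This is a sum of two maxima over users, so Proposition \ref{formula} applies.

Along an order $\pi$, track the weight $\omega$ listed so far and the gap $\Gamma=\max\{a,b\}-a$. Then $a=(\omega-\Gamma)/2$. Put $\Psi=\omega^2+\Gamma^2$, and let the next user have weight $w$.
\begin{itemize}
\item A user of class B raises $\Gamma$ by $w$ and gets the price $\mu=(\omega+\Gamma)/2+w$. Thus $4w\mu$ equals the increase of $\Psi$ plus $2w^2$.
\item A user of class A lowers $\Gamma$ by $y=\min\{w,\Gamma\}$ and gets the price $\mu=(\omega+w-\Gamma+y)/2$. Since $(w-y)(\Gamma-y)=0$, here $4w\mu$ equals the increase of $\Psi$ plus $w^2+y^2$.
\end{itemize}
Let $\mathbf{y}$ consist of the numbers $y$ of all class A users and the final gap. It is an integer vector whose entries sum to $2nQ$, and
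\begin{align*}
4\bmu^\pi\cdot\btau=w([K])^2+2\sum_{k\in\mathrm{B}}w_k^2+\sum_{k\in\mathrm{A}}w_k^2+\|\mathbf{y}\|^2.
\end{align*}
Let $\mathbf{y}^*$ have entry $x_i$ for each item, and entry $Q$ for each separator and for the final gap. Its entries also sum to $2nQ$, so
\begin{align*}
\|\mathbf{y}\|^2-\|\mathbf{y}^*\|^2=\|\mathbf{y}-\mathbf{y}^*\|^2+2\sum_{\textrm{items}}(Q-x_i)(x_i-y_i).
\end{align*}
The last sum is nonnegative. The right side is thus at least $1$ unless $\mathbf{y}=\mathbf{y}^*$.

If $\mathbf{y}=\mathbf{y}^*$, each separator finds the gap at $Q$ and resets it to zero. The separators then cut $\pi$ into $n$ segments, in each of which the gap goes from $0$ to $Q$. Each segment needs a user of class B, so it has exactly one, and its items sum to $Q$. Conversely, given $n$ groups of sum $Q$, precede each by a user of class B and put the separators between these segments. This order has $\mathbf{y}=\mathbf{y}^*$.

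Let $V_1\ge1$ be the value corresponding to $\mathbf{y}^*$. It is polynomially bounded in $n$. We have shown that the optimum $V_{\cP}$ equals $V_1$ if the groups exist, and is at least $V_1+\frac14$ otherwise.

\emph{Transfer to the GBC.} Let $q=\lceil20V_1\rceil$, $N_{\mathrm{A}}=4^{-q}$, $N_{\mathrm{B}}=2^{-q}$ and $C_0=\frac q2\ln2$. The SNRs have polynomially many bits. We claim that
\begin{align*}
(1-\tfrac1q)C_0\cP\subseteq\cC\subseteq(1+\tfrac1q)C_0\cP.
\end{align*}
The second inclusion follows from $R_{\mathrm{B}}\le\gamma(2^q)$ and $R_{\mathrm{A}}+R_{\mathrm{B}}\le\gamma(4^q)$. For the first, class A alone achieves $2C_0$, and the layer boundary $2^{-q}$ gives $R_{\mathrm{A}}\ge C_0$ and $R_{\mathrm{B}}\ge(1-\frac1q)C_0$. Convexity does the rest. Hence
\begin{align*}
\frac{V_{\cP}}{1+1/q}\le C_0V\le\frac{V_{\cP}}{1-1/q}.
\end{align*}
Suppose $\hat V\in[V,(1+\frac1q)V]$. Then $C_0\hat V/V_1\le\frac{q+1}{q-1}$ if the groups exist, and $C_0\hat V/V_1\ge\frac{q+5}{q+1}$ otherwise. For $q\ge20$ the second bound exceeds the first by more than $1/q$. An algorithm as in the statement, run with $\epsilon=1/q$, would therefore decide \textsc{3-Partition} in polynomial time.
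\end{IEEEproof}

\end{document}
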